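# Strong Independence from a Single Belief Change

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Cozman's theorem that a credal network satisfies the *strong Markov condition* exactly when it satisfies the Markov condition for *strong independence*. The original argument uses a sequence of belief changes to give all measures in a credal set the same marginal. The proof given here uses one belief change: take an extreme point that does not factorize, and scale down its mass on a single event. This change always destroys epistemic independence. The argument applies to any number of extreme points and does not use the local credal sets. The role of zero probabilities, implicit in the original statement, is also examined.

## 1 Introduction

A *credal set* is a set of probability measures [7], and a *credal network* describes such a set through a directed acyclic graph. The graph can be read with either of two concepts of independence. Epistemic independence [11] says that observing one variable leaves beliefs about another unchanged. Strong independence says that the extreme points of the credal set factorize.

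Cozman [1, Theorem 3] connected the two readings: strong independence is epistemic independence that survives *belief changes*, in which the marginal of an extreme point is replaced. His proof first collapses the credal set of the nondescendants of a variable to a single density. It then describes the resulting joint set, and finds an observation that decreases a lower probability. I know of no other proof of this theorem. The closest related work is by Moral and Cano [8], who give another characterization of strong independence. As I recall it, theirs also rests on stability under new marginal information; I have not compared their proof with the one below. Cozman [2] surveys the subject.

The purpose of this paper is to remove the collapse from the proof. The argument runs as follows. If an extreme point does not factorize, then under that extreme point some observation $x$ decreases the probability of some value $d$. Multiply the mass on $d$ by $\varepsilon$ and normalize. The odds of $d$ before and after the observation are both multiplied by $\varepsilon$, so $x$ still decreases the probability of $d$. For small $\varepsilon$, the modified point attains the lower probability of $d$. Hence $x$ decreases a *lower* probability, and epistemic independence fails.

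Section 2 gives definitions and Section 3 states the theorem. Section 4 deals with zero probabilities, and is not needed for the main proof. Section 5 compares the two arguments. All proofs are in Appendix A.

## 2 Credal sets

Variables take finitely many values (the remark in Appendix A covers countably many). For a set $K$ of densities and an event $e$, write $K(U|e)=\{p(U|e):p\in K\}$. The convex hull is denoted by $\operatorname{conv}$ and the set of extreme points by $\operatorname{ext}$.

Suppose that $e$ has positive probability under every member of a set $G$, and let $L=\operatorname{conv}G$. A mixture $r=\sum_j w_jg_j$ of members of $G$ satisfies
$$r(U|e)=\sum_j \frac{w_j\,g_j(e)}{r(e)}\;g_j(U|e),$$
and the new weights add up to one. This gives the standard fact (see, for instance, Fagiuoli and Zaffalon [5]) that
$$\operatorname{conv}L(U|e)=\operatorname{conv}G(U|e).\tag{1}$$

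### 2.1 Epistemic independence

A value is *possible* if some member of the credal set gives it positive probability.

**Definition 1** *$Y$ is* epistemically irrelevant *to $X$ given $Z$ if $\operatorname{conv}K(X|y,z)=\operatorname{conv}K(X|z)$ for every possible $(y,z)$. The variables $X$ and $Y$ are* epistemically independent *given $Z$ if each is irrelevant to the other given $Z$.*

As in [1], conditioning means that Bayes rule is applied to *every* member of $K$. Definition 1 therefore presupposes that each possible value on which it conditions has positive probability under every member. This convention is in force except in Section 4. It does not require the joint densities to be positive.

### 2.2 Strong independence

**Definition 2** *$X$ and $Y$ are* strongly independent *given $Z$ if they are stochastically independent given $Z$ under each extreme point of $K$.*

Extreme points are those of the convex hull. By Expression (1), both concepts thus depend only on the convex hull of $K$.

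## 3 The strong Markov condition

A credal network attaches to each variable of a directed acyclic graph a local credal set, conditional on the parents of the variable. An *extension* is a joint credal set that respects the local sets. Fix an extension. It is taken to be closed, as is implicit in the use of minima and extreme points in [1], and we may take it to be convex. The extension and its marginals are then compact, and each is the convex hull of its extreme points.

Given a variable $X$, let $A$ denote its parents and $D$ its remaining nondescendants. Let $K$ be the marginal of the extension on $(X,A,D)$. Everything below also holds, word for word, when $K$ is the whole extension.¹

**Definition 3** *A* belief change *with respect to $(A,D)$ takes a point $p\in\operatorname{ext}K$ and a density $p'(A,D)$, forms $q=p'(A,D)\,p(\,\cdot\,|A,D)$, and replaces $K$ by*
$$K'=\operatorname{conv}\bigl((\operatorname{ext}K\setminus\{p\})\cup\{q\}\bigr).$$

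To keep Bayes rule applicable, $p'(A,D)$ is taken with the same support as $p(A,D)$. Then $q$ and $p$ have the same support, and $K'$ inherits the convention of Section 2.1. Section 4 lifts this restriction.

**Definition 4 (Strong Markov condition [1])** *For each variable $X$, the variables $X$ and $D$ are epistemically independent given $A$, both in $K$ and in every set reached from $K$ by a sequence of belief changes with respect to $(A,D)$.*

**Theorem 1 (Cozman [1, Theorem 3])** *The strong Markov condition holds if and only if, for each variable $X$, the variables $X$ and $D$ are strongly independent given $A$.*

The original statement assumes convex local credal sets; the proof in Appendix A does not need this. The next example runs the proof on a credal set due to Walley [11, Sect. 9.3.4].

**Example 1** Take two unconnected binary variables, and write densities as $[p(x,y),p(x,y^c),p(x^c,y),p(x^c,y^c)]$. Let $K$ be the largest credal set in which $X$ and $Y$ are epistemically independent and both $p(x)$ and $p(y)$ range over $[2/5,1/2]$. One of its extreme points is $p=[2,2,2,3]/9$, for which
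$$p(y|x^c)=2/5<4/9=p(y).$$
Multiplying the mass on $y$ by $5/6$ and normalizing gives $q=[5,6,5,9]/25$. After this one change the lower probability of $y$ is $q(y)=2/5$, whereas $q(y|x^c)=5/14<2/5$. The same point $q$ appears in [1, Example 2], where the marginals of all extreme points are reset. ◊

¹ Both choices occur in the proof in [1]. Strong independence in the whole extension implies it in the marginal, since each extreme point of a marginal is the image of an extreme point of the extension. The converse fails, so one choice must serve for both sides of Theorem 1. To see this, take $X\to Z\leftarrow Y$ and distinct positive densities $\alpha,\beta$ on two values. Put $g=\alpha(X)\alpha(Y)$ and $h=\beta(X)\beta(Y)$. In the hull of $g\,\alpha(Z)$, $h\,\alpha(Z)$ and $\frac12(g+h)\beta(Z)$, the third point is extreme and correlates $X$ with $Y$. The marginal on $(X,Y)$ has only the extreme points $g$ and $h$.

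## 4 Zero probabilities

What if a conditioning event has probability zero under some members of $K$ but not under others? The definitions then need a supplement, and there are two usual choices. (De Bock [4] discusses a different framework, based on full conditional measures.)

- *Strict* conditioning imposes Definition 1 only at values that have positive probability under every member.
- *Regular* conditioning [3] imposes it at all possible values, discarding the members under which the conditioning event has probability zero.

Both agree with Definition 1 under the convention of Section 2.1.

In this section a belief change may use any density $p'(A,D)$. When $p(a,d)=0$, the conditional density of the remaining variables given $(a,d)$ is taken to be their density given $a$, or the uniform density if $p(a)=0$.

Neither choice makes the equivalence true for all credal sets, so the convention of Section 2.1 cannot simply be deleted from Theorem 1.

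**Example 2** With the notation of Example 1, let $K$ be the hull of $[1,0,0,0]$ and $[0,0,0,1]$. Both points factorize. Under regular conditioning, $K(X|y)$ is a singleton while $K(X)$ contains all densities, so the strong Markov condition fails.

Now add the extreme point $[0,\frac12,\frac12,0]$, which does not factorize, and use strict conditioning. After any belief changes with respect to $Y$, some member still has $p(x)=0$ and another has $p(x)=1$. So nothing is required of conditioning on $X$. Also, the credal set of $X$ has the whole simplex as its hull, both unconditionally and given any value of $Y$ on which we may condition. The same holds with $X$ and $Y$ exchanged. Thus the strong Markov condition holds without strong independence. ◊

Each choice loses one implication. The same proof gives the other one:

**Theorem 2** *Make no assumption about zero probabilities.*

*(i) Under strict conditioning, the "if" part of Theorem 1 holds.*

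*(ii) Under regular conditioning, the "only if" part holds for every extension with finitely many extreme points. It holds for every extension if belief changes may be applied to all extreme points at once.*

## 5 Discussion

The "if" part of the proof follows Cozman's observation that belief changes preserve factorization; Expression (1) supplies the passage from factorization to epistemic independence. In the "only if" part, the idea of contradicting the irrelevance of $X$ to $D$ through a lower probability is also his. The rescaling is the familiar update of Jeffrey [6] on a two-cell partition, or virtual evidence in Pearl's terms [9]. What is new is the observation that one such update, applied to one extreme point, is enough.

Two steps of the original proof disappear.

1. *Collapsing $K(A,D)$ to a single density.* Finitely many belief changes cannot always do this. Let $K$ be the hull of the products $s(X)m_1(D)$ and $s(X)m_2(D)$, where $m_1\ne m_2$ are positive and $s$ runs over a circle of positive densities on three values. A finite sequence touches finitely many $s$. For every other $s$, both products remain extreme.

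2. *Identifying the joint set after the collapse.* One must know that the offending conditional density is still present. This needs an argument, because a point that falls inside the hull at one step is no longer carried along at the next. With a single change, the modified point belongs to the new set by definition.

The shorter proof also yields more. In the setting of Theorem 1, the following are equivalent:

1. The strong Markov condition.
2. The Markov condition for strong independence.
3. For each variable $X$, after any *one* belief change, the lower probabilities satisfy $\underline P(d|x,a)\ge\underline P(d|a)$ for all $d$ and all possible $(x,a)$.

Indeed, the first statement implies the third, and the proof below violates the third whenever the second fails.

## A Proofs

Fix a variable $X$. Say that $p$ *factorizes* if $p(x,a,d)\,p(a)=p(x,a)\,p(a,d)$ for all $x,a,d$. This is equivalent to $p(X|a,d)=p(X|a)$ whenever $p(a,d)>0$, and also to $p(D|x,a)=p(D|a)$ whenever $p(x,a)>0$.

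**Theorem 1:** ⇐ Suppose that the extreme points of $K$ factorize. A belief change turns one of them into a density whose marginal on $(X,A,D)$ is $p'(a,d)\,p(x|a)$, and this density factorizes. Since $\operatorname{ext}\operatorname{conv}G\subseteq G$, induction shows that $K$ and every set reached from it have the form $L=\operatorname{conv}G$, where all members of $G$ factorize. For each possible $(a,d)$, Expression (1) gives
$$\operatorname{conv}L(X|a,d)=\operatorname{conv}G(X|a,d)=\operatorname{conv}G(X|a)=\operatorname{conv}L(X|a).$$
The same holds with $X$ and $D$ exchanged.

⇒ Suppose that $p\in\operatorname{ext}K$ does not factorize. Then $p(D|x,a)\neq p(D|a)$ for some $(x,a)$ with $p(x,a)>0$. Both densities add up to one, so for some $d$,
$$p(d|x,a)<p(d|a).\tag{2}$$
This forces $0<p(d|a)<1$. In particular $(a,d)$ is possible, so by compactness $c=\min_{r\in K}r(d|a)$ is positive.

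Multiply $p$ by $\varepsilon>0$ on the event $\{D=d\}$, normalize, and call the result $q$. The factor is positive and depends only on $D$, so replacing $p$ by $q$ is a belief change. Let $K'$ be the new set. For $e=a$ and for $e=(x,a)$,
$$\frac{q(d|e)}{1-q(d|e)}=\varepsilon\,\frac{p(d|e)}{1-p(d|e)}.$$
Thus the strict inequality (2) passes from $p$ to $q$, and for small enough $\varepsilon$,
$$q(d|x,a)<q(d|a)\le c.$$
The set $K'$ is the hull of $q$ and members of $K$. By Expression (1), every density in $\operatorname{conv}K'(D|a)$ gives $d$ probability at least $q(d|a)$. The density $q(D|x,a)\in K'(D|x,a)$ gives it less. So in $K'$ the variable $X$ is not irrelevant to $D$ given $A$, and the strong Markov condition fails. ◊

**Remark (closed hulls and countable variables).** Theorem 1 remains true if all hulls are replaced by closed hulls. In that form the variables may take countably many values, with $K$ compact in total variation. Two classical facts are needed [10, Theorems 3.23 and 3.25]: a compact convex subset of a normed space is the closed hull of its extreme points, and the extreme points of a compact closed hull of $G$ lie in the closure of $G$. Each changed set lies in $\operatorname{conv}(K\cup\{q\})$, so it is compact and inherits the convention of Section 2.1. Factorization is preserved by limits, and Expression (1) holds for closed hulls because conditioning is continuous. The proof above then applies unchanged.

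**Theorem 2:** (i) If $p$ factorizes, the completed conditional density $p(X|a,d)$ of Section 4 does not depend on $d$. So every belief change preserves factorization. The proof of ⇐ now applies, because strict conditioning involves only events that have positive probability under every member.

(ii) Take $p,x,a,d$ as in Expression (2). The proof of ⇒ works under regular conditioning as soon as every member of $K$ gives $(a,d)$ positive probability. We reach this situation by preliminary changes that keep $p$ extreme.

Let $r_1,\dots,r_m$ be the other extreme points, and choose a linear function $\ell$ with $\ell(r_j)<\ell(p)$ for all $j$. Take the $r_j$ in turn, skipping any that has ceased to be extreme. Replace the marginal of $r_j$ by $(1-\eta)\,r_j(A,D)+\eta u$, where $u$ is uniform and $\eta>0$ is so small that $\ell$ is still below $\ell(p)$ at the new point. Throughout, $p$ is the unique maximizer of $\ell$, so it stays extreme. At the end every other extreme point has a positive marginal on $(A,D)$, and $p(a,d)>0$, as required.

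If all extreme points may be changed at once, give every one other than $p$ the marginal $u$ while replacing $p$ by $q$. The proof of ⇒ then applies with $c=u(d|a)$. ◊

## References

[1] F. G. Cozman. Separation properties of sets of probability measures. In *Conference on Uncertainty in Artificial Intelligence*, 2000. arXiv:1301.3845.

[2] F. G. Cozman. Sets of probability distributions, independence, and convexity. *Synthese*, 186:577–600, 2012.

[3] F. G. Cozman. Semi-graphoid properties of variants of epistemic independence based on regular conditioning. In *ISIPTA*, 2019.

[4] J. De Bock. Credal networks under epistemic irrelevance. arXiv:1701.08661, 2017.

[5] E. Fagiuoli and M. Zaffalon. 2U: An exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence*, 106(1):77–107, 1998.

[6] R. C. Jeffrey. *The Logic of Decision*. McGraw-Hill, 1965.

[7] I. Levi. *The Enterprise of Knowledge*. MIT Press, 1980.

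[8] S. Moral and A. Cano. Strong conditional independence for credal sets. *Annals of Mathematics and Artificial Intelligence*, 35:295–321, 2002.

[9] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[10] W. Rudin. *Functional Analysis*, second edition. McGraw-Hill, 1991.

[11] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
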